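\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\hf}{\widehat{\mathbf{f}}}
\newcommand{\tail}{\overline{\Phi}}

\begin{document}

\begin{center}
{\Large {\bf The price of the central limit theorem\\[2mm] for the MDR-method}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vskip1cm

The MDR-method ranks collections of factors by the $K$-fold cross-validated error with which they predict a binary response. Bulinski proved that this estimate is asymptotically normal if the decision threshold is shifted by $\varepsilon_N\gg N^{-1/2}$, where $N$ is the sample size. The shift makes the prediction less accurate. We ask whether another prediction algorithm could avoid this loss, and prove that none can. At every law with several optimal predictors, asymptotic normality forces the algorithm to miss the accuracy $N^{-1/2}$ under nearby laws with limiting probability at least $1/(2K)$. This constant is sharp. We also find what replaces the normal approximation. For all sufficiently accurate symmetric algorithms, the upper tail of the self-normalized error is asymptotically the same integer multiple of the Gaussian tail. Regularization only postpones the appearance of this factor, and we determine exactly where it appears.

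\vskip1cm
\section{Introduction}

In genetic association studies one looks for a few factors, such as single nucleotide polymorphisms (SNP), which jointly predict a disease. The {\it multifactor dimensionality reduction} (MDR) method of Ritchie et al. \cite{Ritch} labels each combination of values of the factors (a {\it cell}) as high or low risk by comparing the frequency of the disease in it with a threshold. The resulting predictor is assessed by $K$-fold cross-validation. We call a cell a {\it tie} if its true disease probability equals the threshold. Ties cannot be dismissed as exceptional: for the penalty function of Velez et al. \cite{VWM}, every cell is a tie when the factors are independent of the response.

Bulinski \cite{B} obtained a central limit theorem (CLT) which covers ties by raising the threshold by $\varepsilon_N$, where $\varepsilon_N\to0$ and $\sqrt N\varepsilon_N\to\infty$; see \cite{BR} for further developments. The regularized algorithm ignores effects smaller than $\varepsilon_N$, whereas the usual one detects effects of order $N^{-1/2}$. Is this loss a defect of the particular device, or must it be paid for any CLT?

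General CLTs for cross-validation give sufficient conditions, in terms of stability \cite{AZ}, \cite{BBJM} or locality \cite{Fava}. The negative results concern specific algorithms or the worst ones. Non-normal limits are exhibited in \cite{AZ}, and unstable comparisons of Lasso fits in \cite{BJM}. Nachum, Urbanke and Weinberger \cite{NUW} bound the mean squared error from below for empirical risk minimizers. Du et al. \cite{Du} find how badly the standard error can fail for the worst algorithm, and observe that a predictor which is lucky on the whole sample wins in every fold. The closest work is that of He and Yan \cite{HY}, who derive non-normal limits of cross-fitted statistics for least squares and ridge regression. These results leave open the possibility of a better designed algorithm. So does the nonexistence of regular estimators of nondifferentiable functionals \cite{HP}, which does not exclude a CLT at each fixed law. Indeed, sequential validation \cite{BKL}, \cite{LvdL} gives normal limits at ties.

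The purpose of this paper is to settle the question for all algorithms, including randomized ones and those depending on the order of the observations. The number of folds and the set of cells are fixed throughout. Theorem 1 shows that accuracy $a_N$ is compatible with a CLT only if $\sqrt N a_N\to\infty$, so the condition of \cite{B} cannot be improved by any choice of algorithm. Theorem 2 gives exact tail asymptotics which do not depend on the algorithm. For instance, take the misclassification rate, one tie and $K=10$. For every symmetric algorithm of accuracy $N^{-1/2}$, the far tails of the self-normalized error are $2$ and $252$ times the Gaussian ones. Theorem 3 describes the transition between the normal and the inflated tail for the regularized algorithm.

\section{Auxiliary results}

Let $(X,Y)$ have law $P$ on $\mathbb{X}\times\{-1,1\}$, where $\mathbb{X}$ is finite. In the MDR-method $X$ is the collection of factors being tested. We discard cells of probability zero and assume that $p_y:=P(Y=y)>0$ for $y=\pm1$. For a law $Q$ and a function $f:\mathbb{X}\to\{-1,1\}$ put
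$$
Err_Q(f):=2\sum_{y=\pm1}\psi_Q(y)\,Q(Y=y,\,f(X)\neq y).
$$
We treat two kinds of penalty function at once.

\vskip0.2cm
\noindent{\bf Case I.} $\psi_Q(y)=\psi(y)$ are known positive numbers.

\noindent{\bf Case II.} $\psi_Q(y)=1/Q(Y=y)$, as in the CLT of \cite{B}, and $\sharp\mathbb{X}\geq2$.
\vskip0.2cm

\noindent Here $\sharp$ denotes cardinality. Fractions with zero denominator are set equal to $0$, and the index $Q$ is omitted when $Q=P$. Let $\mathbb{S}$ be the support of $P$, let $p_*$ be its smallest atom, and let $\|\cdot\|$ be the maximum norm. Fix any $\rho\in(0,p_*/2]$ and denote by $\mathcal{U}$ the set of laws $Q$ on $\mathbb{S}$ with $\|Q-P\|\leq\rho$. Set
$$
\gamma_Q:=\frac{\psi_Q(-1)}{\psi_Q(-1)+\psi_Q(1)},\qquad d_Q(x):=Q(Y=1|X=x)-\gamma_Q .
$$
In Case II one has $\gamma_Q=Q(Y=1)$ on $\mathcal{U}$. Changing $f$ in one cell at a time shows that, for $Q\in\mathcal{U}$, the {\it excess error} $\Delta_Q(f):=Err_Q(f)-\min_g Err_Q(g)$ equals
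\begin{equation}\label{excess}
2(\psi_Q(-1)+\psi_Q(1))\sum_{x}Q(X=x)\,|d_Q(x)|\,\mathbb{I}\{f(x)d_Q(x)<0\}.
\end{equation}
The set of ties is $\mathbb{X}_0:=\{x:d(x)=0\}$. {\it We assume throughout that $m:=\sharp\mathbb{X}_0\geq1$.} There are $2^m$ optimal functions, and they differ only on $\mathbb{X}_0$. The one equal to $-1$ on $\mathbb{X}_0$ is denoted by $f^*$.

Introduce
$$
V_f(x,y):=\begin{cases}
2\psi(y)\mathbb{I}\{f(x)\neq y\}-Err(f)&\mbox{in Case I},\\[1mm]
2p_y^{-1}\bigl(\mathbb{I}\{f(x)\neq y\}-P(f(X)\neq y|Y=y)\bigr)&\mbox{in Case II}.
\end{cases}
$$
Then $V_f(X,Y)$ is centered, and in Case II it is also centered given $Y$. Direct calculation gives
\begin{equation}\label{taylor}
Err_Q(f)-Err(f)=\sum_{z\in\mathbb{S}}V_f(z)Q(z)+O(\|Q-P\|^2),\quad Q\in\mathcal{U}.
\end{equation}
Let $\sigma^2(f)$ be the variance of $V_f(X,Y)$, and let $\sigma_Q^2(f)$ be the same quantity with $P$ replaced everywhere by $Q$. Put $\kappa:=2\psi(1)\psi(-1)/(\psi(1)+\psi(-1))$, which is $2$ in Case II, and
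$$
b(f):=\begin{cases}1-\gamma&\mbox{in Case I},\\
p_{-1}P(f(X)=1|Y=1)+p_1P(f(X)=1|Y=-1)&\mbox{in Case II}.\end{cases}
$$
In both cases
\begin{equation}\label{h}
\gamma(1-\gamma)\bigl(V_f(x,-1)-V_f(x,1)\bigr)=\kappa h_f(x),\qquad h_f(x):=\mathbb{I}\{f(x)=1\}-b(f).
\end{equation}

In Case II the two constant functions will be called {\it trivial}. They have $V_f\equiv0$ and $Err_Q(f)=2$ on $\mathcal{U}$. In Case I no function is trivial. A nontrivial $f$ has $0<b(f)<1$, and \eqref{h} applied at a tie shows that $\sigma(f)>0$. Let $\mathcal{O}$ be the set of nontrivial optimal functions. In Case II one has $\sum_xP(X=x)d(x)=0$, so a constant is optimal only if all cells are ties. Hence
$$
D:=\sharp\mathcal{O}=\begin{cases}2^m-2&\mbox{in Case II with $X$ and $Y$ independent},\\ 2^m&\mbox{otherwise},\end{cases}
$$
and always $D\geq2$.

Let $\xi^j=(X^j,Y^j)$, $j=1,\ldots,N$, be i.i.d. observations. We write ${\sf P}_Q$ when their law is $Q$, and ${\sf P}={\sf P}_P$. Fix $K\geq2$ and split $\{1,\ldots,N\}$ into folds $S_1,\ldots,S_K$ of sizes $N_k$, where $|N_k-N/K|\leq K$. A {\it prediction algorithm} gives, for each $N$ and $k$, a random function $\widehat f_k:\mathbb{X}\to\{-1,1\}$. This function is determined by the training sample $(\xi^j)_{j\notin S_k}$ and by a random element $\eta$ which is independent of the data and common to all folds. The dependence on $N$ and $k$ is arbitrary. The algorithm is {\it symmetric} if the conditional law of each $\widehat f_k$ given its training sample is invariant under permutations of that sample. It is {\it consistent} if all $\widehat f_k$ are optimal with ${\sf P}$-probability tending to one. Set
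$$
\beta_N(\delta):=\max_k\sup_{Q\in\mathcal{U}}{\sf P}_Q\bigl(\Delta_Q(\widehat f_k)>\delta\bigr).
$$
The algorithm {\it has accuracy} $a_N$ if $\lim_{L\to\infty}\limsup_{N\to\infty}\beta_N(La_N)=0$.

Let $\widehat P_k$ and $\widetilde P_k$ be the empirical laws of the $k$-th fold and of its training sample. The {\it regularized algorithm} of \cite{B} sets $\widehat f_k(x)=1$ exactly when $d_{\widetilde P_k}(x)>\varepsilon_N$. It is symmetric, and $\varepsilon_N=0$ gives the usual MDR rule. The function $d$ is bounded, and it is smooth in the law as long as the atoms stay away from zero. Thus
\begin{equation}\label{lip}
|d_{Q'}(x)-d_Q(x)|\leq C\|Q'-Q\|\quad\mbox{for $Q\in\mathcal{U}$ and any law $Q'$ on $\mathbb{S}$}.
\end{equation}
Here and below the positive constants $c$, $C$, those implied by $O(\cdot)$, and the meaning of ``$N$ large'' in the lemmas depend only on $P,\psi,K,\rho$. By \eqref{excess} and \eqref{lip} the regularized algorithm satisfies $\Delta_Q(\widehat f_k)\leq C(\varepsilon_N+\|\widetilde P_k-Q\|)$. The Hoeffding inequality then gives
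\begin{equation}\label{regacc}
\beta_N(\delta)\leq Ce^{-cN\delta^2}\quad\mbox{for}\quad\delta\geq C\varepsilon_N,
\end{equation}
so this algorithm has accuracy $\varepsilon_N+N^{-1/2}$.

For any algorithm, the estimated prediction error of \cite{B} can be written as
$$
\widehat{E}rr_K=\frac1K\sum_{k=1}^K Err_{\widehat P_k}(\widehat f_k).
$$
We study the statistics
$$
W_N:=\sqrt N\Bigl(\frac1K\sum_k Err(\widehat f_k)-\widehat{E}rr_K\Bigr),\qquad
T_N:=\frac{W_N}{\widehat\sigma_N},\qquad
\widehat\sigma_N^2:=\frac1K\sum_k\sigma^2_{\widehat P_k}(\widehat f_k).
$$
Large positive values mean that cross-validation is too optimistic.

A tuple $\ff=(f_1,\ldots,f_K)$ of functions is called a {\it profile}, and $\hf:=(\widehat f_1,\ldots,\widehat f_K)$. A profile is {\it trivial} if all its entries are trivial, and {\it unanimous} if all its entries coincide. Put $\sigma^2(\ff):=K^{-1}\sum_k\sigma^2(f_k)$, $s_N^2(\ff):=\sum_kN_k\sigma^2(f_k)$ and
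$$
Z_N(\ff):=-\frac1{s_N(\ff)}\sum_{k=1}^K\sum_{j\in S_k}V_{f_k}(\xi^j).
$$
For trivial $\ff$ this is $0$. For nontrivial $\ff$ it has variance one and is a sum of independent centered variables bounded by $C/\sqrt N$. Write $\tail(u)$ for the standard normal upper tail. For such sums the Cram\'er--Feller theorem \cite{Fel} states that, for $N$ large,
\begin{equation}\label{cramer}
{\sf P}(\pm Z_N(\ff)>u)=\tail(u)\bigl(1+O((1+u^3)/\sqrt N)\bigr),\quad 0<u\leq2N^{1/6}.
\end{equation}
We set $r_N(t):=t^3/\sqrt N+e^{-t^2}$ and use the letter $\omega$ for a sign $\pm1$.

\begin{lemma}\label{L1}
For any algorithm, $W_N-\sigma(\hf)Z_N(\hf)\to0$ and $T_N-Z_N(\hf)\to0$ in probability. For $N$ large and $1\leq t\leq N^{1/6}$, the symmetric difference of the events $\{\omega T_N>t\}$ and $\{\omega Z_N(\hf)>t\}$ has probability at most $Cr_N(t)\tail(t)$.
\end{lemma}

{\bf Proof.} Let $R_N:=\sqrt N\max_k\|\widehat P_k-P\|$. By the Hoeffding inequality, ${\sf P}(R_N>u)\leq Ce^{-cu^2}$. Suppose that $R_N/\sqrt N$ is below a small constant, so that all $\widehat P_k\in\mathcal{U}$. If $\hf$ is trivial, then $W_N=T_N=Z_N(\hf)=0$. Otherwise we use \eqref{taylor} together with
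$$
\frac{N_k\sigma(\hf)}{s_N(\hf)}=\frac{\sqrt N}{K}\Bigl(1+O\Bigl(\frac1N\Bigr)\Bigr),\qquad |Z_N(\hf)|\leq CR_N,\qquad|\widehat\sigma_N-\sigma(\hf)|\leq\frac{CR_N}{\sqrt N}.
$$
In either case
$$
|W_N-\sigma(\hf)Z_N(\hf)|+|T_N-Z_N(\hf)|\leq C(1+R_N^2)/\sqrt N ,
$$
which proves the first claim.

Choose a constant $A$ such that ${\sf P}(R_N>At)\leq Ce^{-2t^2}\leq Ce^{-t^2}\tail(t)$. When $R_N\leq At$ we have $|T_N-Z_N(\hf)|\leq\delta:=Ct^2/\sqrt N$. The two events can then differ only if $t-\delta<\omega Z_N(\ff)\leq t+\delta$ for some nontrivial $\ff$. Since $t\delta\leq C$, one has $\tail(t\pm\delta)=\tail(t)(1+O(t\delta))$. It remains to apply \eqref{cramer} to each of the finitely many profiles. $\square$

\vskip0.2cm
In particular $W_N$ is always tight. The statistic appearing in the CLT of \cite{B} is
\begin{equation}\label{center}
\sqrt N\bigl(\widehat{E}rr_K-Err(f^*)\bigr)=-W_N+\frac{\sqrt N}K\sum_k\Delta(\widehat f_k).
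\end{equation}
As $\Delta$ takes finitely many values, \eqref{center} is tight only for a consistent algorithm. It then equals $-W_N$ with probability tending to one.

We now attach a change of measure to each profile. Let ${\sf Q}_{\ff,t}$ have density $e^{tZ_N(\ff)}/{\sf E}e^{tZ_N(\ff)}$ with respect to ${\sf P}$. Let $\ff$ be nontrivial and $|t|\leq N^{1/6}$. Under ${\sf Q}_{\ff,t}$ the observations and $\eta$ remain independent, and the law of $\eta$ is unchanged. The observations of fold $l$ have the law
$$
Q_l(z)\propto e^{-\theta V_{f_l}(z)}P(z),\qquad\theta:=t/s_N(\ff).
$$
Their average law over the $k$-th training sample is $\overline Q_k:=\sum_{l\neq k}N_lQ_l/(N-N_k)$. All these laws belong to $\mathcal{U}$ for $N$ large. Expanding the logarithmic moment generating function of each summand, we get
\begin{equation}\label{mgf}
{\sf E}e^{tZ_N(\ff)}=\exp\{t^2/2+O(|t|^3/\sqrt N)\}.
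\end{equation}
In the next three lemmas $\ff$ is nontrivial, $N$ is large, $1\leq t\leq N^{1/6}$, and ${\sf Q}={\sf Q}_{\ff,\omega t}$. The laws $Q_l$ and $\overline Q_k$ correspond to this ${\sf Q}$.

\begin{lemma}\label{L2}
For any event $B$,
$$
{\sf P}(\omega Z_N(\ff)>t,\;B)\leq Ct\,\tail(t)\,{\sf Q}(B).
$$
The factor $t$ can be omitted if, for some $k$ with $f_k$ nontrivial, $B$ is determined by $\eta$ and $(\xi^j)_{j\notin S_k}$.
\end{lemma}

{\bf Proof.} Write $Z=\omega Z_N(\ff)$. By \eqref{mgf} the left side is at most
$$
Ce^{-t^2/2}\,{\sf E}_{\sf Q}\bigl[e^{-t(Z-t)}\mathbb{I}\{Z>t\}\mathbb{I}\{B\}\bigr].
$$
Since $e^{-t^2/2}\leq Ct\tail(t)$, the first claim follows. For the second one, condition on $\eta$ and $(\xi^j)_{j\notin S_k}$. Under ${\sf Q}$ the remaining part of $Z$ is a sum of i.i.d. variables bounded by $C/\sqrt N$, with total variance at least $c$. By the Berry--Esseen inequality it falls in any interval of length $1/t$ with probability at most $C/t$. Therefore the conditional expectation of $e^{-t(Z-t)}\mathbb{I}\{Z>t\}$ is at most $(C/t)\sum_{i\geq0}e^{-i}$. $\square$

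\vskip0.2cm
Under ${\sf Q}$ a training sample need not be identically distributed. The next lemma allows us to treat it as such when the algorithm is symmetric. Comparisons of this kind are studied in general in \cite{HNW}; we need only an elementary one.

\begin{lemma}\label{L3}
For a symmetric algorithm, any $k$ and any set $\mathcal{G}$ of functions,
$$
{\sf Q}(\widehat f_k\in\mathcal{G})\leq C\,{\sf P}_{\overline Q_k}(\widehat f_k\in\mathcal{G})+Ce^{-cN}.
$$
\end{lemma}

{\bf Proof.} Let $q=\sharp\mathbb{S}$, and let $M(n,R;v)$ be the probability of the vector of counts $v=(v_z)_{z\in\mathbb{S}}$ in $n$ independent draws from $R$. By Stirling's formula, $M(n,v/n;v)$ lies between two constant multiples of $n^{-(q-1)/2}$ when all $v_z/n$ are bounded away from zero. Consequently, if all atoms of $R$ are bounded away from zero,
\begin{equation}\label{atom}
\max_vM(n,R;v)\leq Cn^{-(q-1)/2}.
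\end{equation}
Indeed, $M(n,R;v)\leq M(n,v/n;v)$, and vectors with some $v_z<nR(z)/2$ have exponentially small probability.

Now let $n=N-N_k$, and let $\nu$ be the vector of counts of the $k$-th training sample. By symmetry, the conditional law of $\widehat f_k$ depends only on $\nu$. By the Hoeffding inequality, ${\sf Q}(\min_z\nu_z<np_*/4)\leq Ce^{-cN}$. So it suffices to show that ${\sf Q}(\nu=v)\leq CM(n,\overline Q_k;v)$ whenever $\min_zv_z\geq np_*/4$. Put
$$
u_z:=\frac{v_z}{n\overline Q_k(z)},\qquad g_l:=\sum_zu_zQ_l(z),\qquad Q_l'(z):=\frac{u_zQ_l(z)}{g_l}\geq c,
$$
and let ${\sf Q}'$ correspond to independent sampling from $Q_l'$ in each fold $l\neq k$. Then
$$
{\sf Q}(\nu=v)=\prod_{l\neq k}g_l^{N_l}\prod_zu_z^{-v_z}\,{\sf Q}'(\nu=v),\qquad
M(n,\overline Q_k;v)=\prod_zu_z^{-v_z}\,M(n,v/n;v).
$$
Since $\sum_{l\neq k}N_lg_l=n$, the inequality of arithmetic and geometric means gives $\prod_{l\neq k}g_l^{N_l}\leq1$. Conditioning on all training folds but one and using \eqref{atom}, we obtain ${\sf Q}'(\nu=v)\leq CN^{-(q-1)/2}\leq CM(n,v/n;v)$. $\square$

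\vskip0.2cm
The main question about a profile is whether an accurate algorithm, run on the data tilted by that profile, returns the same profile. For $x\in\mathbb{X}_0$ put
$$
H_k(x):=\frac{\kappa}{(K-1)\sigma(\ff)}\sum_{l\neq k}h_{f_l}(x).
$$
We call $\ff$ {\it $\omega$-confirmed} if all $f_k$ are optimal and $\omega f_k(x)H_k(x)>0$ for all $k$ and all $x\in\mathbb{X}_0$. We call it {\it $\omega$-refuted at $k$} if $f_k$ is not optimal or $\omega f_k(x)H_k(x)<0$ for some $x\in\mathbb{X}_0$.

\begin{lemma}\label{L4}
{\rm (i)} For $x\in\mathbb{X}_0$, uniformly in $t$ as $N\to\infty$,
\begin{equation}\label{drift}
d_{\overline Q_k}(x)=\frac{t}{\sqrt N}\bigl(\omega H_k(x)+o(1)\bigr).
\end{equation}
{\rm (ii)} There is a constant $c_0>0$ such that, for any algorithm,
\begin{align*}
{\sf P}_{\overline Q_k}(\widehat f_k\neq f_k)&\leq\beta_N(c_0t/\sqrt N)\quad\mbox{for all $k$, if $\ff$ is $\omega$-confirmed},\\
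{\sf P}_{\overline Q_k}(\widehat f_k=f_k)&\leq\beta_N(c_0t/\sqrt N)\quad\mbox{if $\ff$ is $\omega$-refuted at $k$}.
\end{align*}
{\rm (iii)} Let all $f_k$ be optimal. If there is $\lambda\in\mathbb{R}$ such that $f_k(x)(H_k(x)-\lambda)\geq0$ for all $k$ and $x\in\mathbb{X}_0$, then $\ff$ is unanimous.
\end{lemma}

{\bf Proof.} (i) Here $\theta=\omega t/s_N(\ff)=O(N^{-1/3})$. With $\overline V:=(K-1)^{-1}\sum_{l\neq k}V_{f_l}$ we have $\overline Q_k(z)=P(z)(1-\theta\overline V(z)+o(\theta))$. At a tie this yields
$$
\overline Q_k(Y=1|X=x)=\gamma+\theta\gamma(1-\gamma)\bigl(\overline V(x,-1)-\overline V(x,1)\bigr)+o(\theta).
$$
Also $\gamma_{\overline Q_k}=\gamma+o(\theta)$. This is obvious in Case I, and in Case II it holds because $\overline V$ is centered given $Y$. Now \eqref{h} gives \eqref{drift}.

(ii) Outside $\mathbb{X}_0$ we have $d_{\overline Q_k}(x)\to d(x)\neq0$. Combine this with \eqref{excess} and \eqref{drift}, and recall that there are finitely many profiles. For a suitable $c_0$ we get $\Delta_{\overline Q_k}(g)>c_0t/\sqrt N$ for every $g\neq f_k$ in the confirmed case, and for $g=f_k$ in the refuted case.

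(iii) Two distinct entries differ at a tie, say $f_k(x)=1$ and $f_l(x)=-1$. Then $H_k(x)\geq\lambda\geq H_l(x)$. But $H_k(x)-H_l(x)$ is a positive multiple of
$$
h_{f_l}(x)-h_{f_k}(x)=-b(f_l)-(1-b(f_k)).
$$
Hence $b(f_l)=0$ and $b(f_k)=1$, so both entries are trivial. In a profile which is not unanimous each entry differs from some other one. Such a profile would thus be trivial, contrary to the assumption. $\square$

\vskip0.2cm
For $\ff=(f,\ldots,f)$ with $f\in\mathcal{O}$, the function $H_k=\kappa h_f/\sigma(f)$ has the sign of $f$. This profile is therefore $(+1)$-confirmed, and it is $(-1)$-refuted at every $k$. Moreover, for it ${\sf Q}={\sf P}_{\overline Q_k}$, so Lemma \ref{L4}(ii) applies to ${\sf Q}$ without any symmetry assumption.

\section{Main results and proofs}

We start with the converse to the CLT. Normal laws below may have any mean and any variance, including zero.

\begin{theorem}\label{Th1}
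Consider an arbitrary prediction algorithm. Suppose that $\sqrt N(\widehat{E}rr_K-Err(f^*))$ converges in law under ${\sf P}$ to a normal variable, or that the algorithm is consistent and $T_N$ does so. Then
\begin{equation}\label{blind}
\liminf_{N\to\infty}\beta_N(L/\sqrt N)\geq\frac1{2K}\quad\mbox{for every }L>0.
\end{equation}
For no $K\geq2$ can $1/(2K)$ be replaced by a larger constant.
\end{theorem}

He and Yan \cite{HY} bound the moment generating function of their limit law from above by a sum over the choices made in the folds. We use the same bound, but also identify each term of the exact sum as the probability that a profile reproduces itself. This resembles the count of fixed points in guessing games \cite{Riis}.

\vskip0.2cm
{\bf Proof.} By \eqref{center} the algorithm is consistent under either hypothesis. Under the first one put $w(\ff):=\sigma(\ff)/\max_{f\in\mathcal{O}}\sigma(f)$. Under the second put $w(\ff):=\mathbb{I}\{\ff\mbox{ is nontrivial}\}$. In both cases $w\leq1$ on profiles of optimal functions. By Lemma \ref{L1},
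$$
G_N:=w(\hf)Z_N(\hf)\stackrel{law}\longrightarrow N(\mu,\tau^2)
$$
for some $\mu$ and $\tau\geq0$. For fixed $t\in\mathbb{R}$ we have
\begin{equation}\label{identity}
{\sf E}e^{tG_N}=\sum_{\ff}{\sf E}\bigl[e^{tw(\ff)Z_N(\ff)}\mathbb{I}\{\hf=\ff\}\bigr]
=\sum_{\ff}{\sf E}e^{tw(\ff)Z_N(\ff)}\;{\sf Q}_{\ff,tw(\ff)}(\hf=\ff).
\end{equation}
By \eqref{mgf} this is bounded in $N$ for every $t$, so the moment generating functions converge. A profile with a non-optimal entry contributes $o(1)$, by consistency and the Cauchy--Schwarz inequality. Thus
\begin{equation}\label{Lambda}
\Lambda(t):=e^{\mu t+(\tau^2-1)t^2/2}=\lim_{N\to\infty}\sum_{\ff}e^{(w^2(\ff)-1)t^2/2}\,{\sf Q}_{\ff,tw(\ff)}(\hf=\ff),
\end{equation}
where the sum is now over the $2^{mK}$ profiles of optimal functions.

Assume that \eqref{blind} fails. Then $\beta_N(L/\sqrt N)\leq\beta<1/(2K)$ along a subsequence, for some $L$ and $\beta$. Let $t\geq t_0:=\max\{1,L/c_0\}$ and $\ff=(f,\ldots,f)$ with $f\in\mathcal{O}$. For large $N$ in the subsequence, Lemma \ref{L4}(ii) gives
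\begin{equation}\label{twosigns}
{\sf Q}_{\ff,t}(\hf=\ff)\geq1-K\beta>\frac12,\qquad{\sf Q}_{\ff,-t}(\hf=\ff)\leq\beta .
\end{equation}
Let $J\geq1$ be the number of $f\in\mathcal{O}$ with $w(f,\ldots,f)=1$. From \eqref{Lambda} and \eqref{twosigns},
$$
J/2<\Lambda(t)\leq2^{mK},\qquad t\geq t_0.
$$
A function of the form $\Lambda$ can stay between two positive constants only if $\tau=1$ and $\mu=0$. Hence $\Lambda\equiv1$ and $J=1$.

Under the second hypothesis $J=D\geq2$, which is a contradiction. Under the first one, $J=1$ means that a single $f\in\mathcal{O}$ has the largest variance. Then $(f,\ldots,f)$ is the only profile in \eqref{Lambda} with $w=1$, and the coefficients of all the others tend to zero as $t\to-\infty$. The second inequality in \eqref{twosigns} gives $\limsup_{t\to-\infty}\Lambda(t)\leq\beta<1$, again a contradiction. This proves \eqref{blind}.

For sharpness we adapt the idea of sequential validation \cite{BKL}. Let $\mathbb{X}$ be a single point, $\psi\equiv1$ and $p_1=1/2$. Let $\eta$ consist of a uniformly chosen index $k_0\in\{1,\ldots,K\}$ and an independent fair sign. Take this sign as $\widehat f_{k_0}$. For $k\neq k_0$ let $\widehat f_k$ be the majority label in fold $k_0$ (say $1$ if the vote is even). Given $\eta$, the $N$ products $Y^j\widehat f_k$, $j\in S_k$, $k=1,\ldots,K$, are independent fair signs. Since
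$$
\widehat{E}rr_K-Err(f^*)=-\frac1K\sum_k\frac1{N_k}\sum_{j\in S_k}Y^j\widehat f_k,
$$
the CLT holds with limit $N(0,1)$. Under a law $Q$ the wrong label has excess error $2|{\sf E}_QY|$. The Hoeffding inequality therefore yields $\beta_N(L/\sqrt N)\leq1/(2K)+e^{-cL^2}$ for large $N$. The proof is complete. $\square$

\begin{corollary}
Let $a_N>0$ and $a_N\to0$. An algorithm of accuracy $a_N$ for which $\sqrt N(\widehat{E}rr_K-Err(f^*))$ is asymptotically normal exists if and only if $\sqrt Na_N\to\infty$.
\end{corollary}

{\bf Proof.} Given such an algorithm, choose $L$ with $\limsup_N\beta_N(La_N)<1/(2K)$. If $\sqrt Na_N$ were bounded along a subsequence, this would contradict \eqref{blind}. Conversely, as in \cite{B}, take the regularized algorithm with $\varepsilon_N=a_N$. It has accuracy $a_N$ by \eqref{regacc}. By \eqref{lip} all $\widehat f_k$ equal $f^*$ with probability tending to one, and Lemma \ref{L1} gives the limit $N(0,\sigma^2(f^*))$. $\square$

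\vskip0.2cm
{\bf Remark 1.} The obstruction is not confined to discrete factors. Take any class of classifiers, on any space, containing two which disagree at some point. Suppose that an algorithm has expected excess misclassification risk $O(N^{-1/2})$ over this class, uniformly in the law of the data. Restrict it to laws with $X$ concentrated at that point. Theorem \ref{Th1} shows that its $K$-fold cross-validated error is not asymptotically normal when the labels are fair.

\vskip0.2cm
Next we describe what happens instead of the CLT.

\begin{theorem}\label{Th2}
There are $C$ and $N_0$, not depending on the algorithm, such that the following holds for $N\geq N_0$ and $1\leq t\leq N^{1/6}$, with $\beta:=\beta_N(c_0t/\sqrt N)$.

{\rm (a)} For every algorithm,
$$
\frac{{\sf P}(T_N>t)}{\tail(t)}\geq D-C(\beta+r_N(t)).
$$

{\rm (b)} For every symmetric algorithm, with $\alpha=0$ in Case I and $\alpha=1$ in Case II,
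$$
\Bigl|\frac{{\sf P}(T_N>t)}{\tail(t)}-D\Bigr|\leq C(t^{\alpha}\beta+r_N(t)).
$$

{\rm (c)} In Case I, if $\gamma(K-1)$ is not an integer, then for every symmetric algorithm
$$
\Bigl|\frac{{\sf P}(T_N<-t)}{\tail(t)}-\binom{K}{\lceil\gamma(K-1)\rceil}^{m}\Bigr|\leq C(\beta+r_N(t)).
$$
\end{theorem}

{\bf Proof.} Fix a sign $\omega$. By Lemma \ref{L1},
\begin{equation}\label{sum}
\frac{{\sf P}(\omega T_N>t)}{\tail(t)}=\sum_{\ff}\pi(\ff)+O(r_N(t)),\qquad
\pi(\ff):=\frac{{\sf P}(\omega Z_N(\ff)>t,\;\hf=\ff)}{\tail(t)},
\end{equation}
the sum being over nontrivial profiles. By \eqref{cramer},
\begin{equation}\label{one}
|\pi(\ff)-1|\leq Cr_N(t)+\sum_{k=1}^K\frac{{\sf P}(\omega Z_N(\ff)>t,\;\widehat f_k\neq f_k)}{\tail(t)}.
\end{equation}

Let $\omega=1$ and $\ff=(f,\ldots,f)$ with $f\in\mathcal{O}$. The event $\{\widehat f_k\neq f\}$ does not involve fold $k$, so Lemma \ref{L2} applies without the factor $t$. Together with Lemma \ref{L4}(ii) it bounds each summand in \eqref{one} by $C\beta$. Keeping only these $D$ profiles in \eqref{sum}, we obtain (a).

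Now let the algorithm be symmetric. If $\ff$ is $\omega$-confirmed, apply Lemmas \ref{L2}, \ref{L3} and \ref{L4}(ii) in turn to the events $\{\widehat f_k\neq f_k\}$ in \eqref{one}. If $\ff$ is $\omega$-refuted at $k$, apply them to the event $\{\widehat f_k=f_k\}$, which contains $\{\hf=\ff\}$. The factor $t$ of Lemma \ref{L2} is needed only when $f_k$ is trivial, hence only in Case II. Since $te^{-cN}\leq Cr_N(t)$, we get
$$
\pi(\ff)=\mathbb{I}\{\ff\mbox{ is $\omega$-confirmed}\}+O(t^\alpha\beta+r_N(t))
$$
for every profile which is either $\omega$-confirmed or $\omega$-refuted. It remains to check that there are no other profiles, and to count the confirmed ones.

Let $\omega=1$. By Lemma \ref{L4}(iii) with $\lambda=0$, a nontrivial profile which is not refuted equals $(f,\ldots,f)$ with $f\in\mathcal{O}$. These $D$ profiles are confirmed, and (b) follows.

Let $\omega=-1$ in Case I, and let all $f_k$ be optimal. Here $h_f(x)=\gamma-\mathbb{I}\{f(x)=-1\}$. So $H_k(x)$ is a positive multiple of
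$$
\gamma(K-1)-\sharp\{l\neq k:f_l(x)=-1\}.
$$
Under the hypothesis of (c) this is never zero, so each profile is confirmed or refuted. Suppose that $i$ entries equal $-1$ at the tie $x$. For confirmation, an entry equal to $1$ at $x$ requires $i>\gamma(K-1)$, and an entry equal to $-1$ requires $i-1<\gamma(K-1)$. The first condition excludes $i=0$ and the second excludes $i=K$. Both must therefore hold, which means $i=\lceil\gamma(K-1)\rceil$. The set of these $i$ entries can be chosen freely at each of the $m$ ties. This proves (c). $\square$

\vskip0.2cm
{\bf Remark 2.} Let $t=t_N\to\infty$ and $t_N=o(N^{1/6})$. For every algorithm of accuracy $N^{-1/2}$ one has $\beta+r_N(t)\to0$. In Case II, part (b) requires slightly more, namely $t\beta\to0$. By the Markov inequality it suffices that $N{\sf E}_Q\Delta_Q^2(\widehat f_k)$ be bounded uniformly on $\mathcal{U}$. By \eqref{regacc} this holds for the usual MDR rule. Thus far in the upper tail cross-validation incurs the full Bonferroni factor for $D$ predictors, although each of them is tested on held-out data. For two SNP with nine cells, independent of the response, $D=510$ in Case II. These are limits, and we make no claim that they are nearly attained at customary significance levels.

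\vskip0.2cm
{\bf Remark 3.} Symmetry cannot be dropped from (b). In the one-point example above let $K=4$, group the folds into two pairs, and predict in each fold by the majority label of its partner. This algorithm has accuracy $N^{-1/2}$. The proof of (a), with the Hoeffding inequality in place of Lemma \ref{L4}(ii), applies to all four profiles $(f,f,g,g)$. So the tail ratio is asymptotically at least $4$, while $D=2$.

\vskip0.2cm
We return to the regularized algorithm. For $f\in\mathcal{O}\setminus\{f^*\}$ put
$$
\lambda(f):=\kappa(1-b(f))/\sigma(f)>0.
$$

\begin{theorem}\label{Th3}
Consider the regularized algorithm with $0\leq\varepsilon_N\to0$. Let $t_N\to\infty$, $t_N=o(N^{1/6})$ and $\sqrt N\varepsilon_N/t_N\to\lambda\in[0,\infty]$, where $\lambda$ differs from all the numbers $\lambda(f)$. Then
$$
\frac{{\sf P}(T_N>t_N)}{\tail(t_N)}\to\mathbb{I}\{f^*\in\mathcal{O}\}+\sharp\{f\in\mathcal{O}\setminus\{f^*\}:\lambda(f)>\lambda\},\qquad N\to\infty.
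$$
\end{theorem}

{\bf Proof.} We use \eqref{sum} with $\omega=1$ and $t=t_N$. Fix a nontrivial profile $\ff$ and let
$$
B_N:=\Bigl\{\max_k\|\widetilde P_k-\overline Q_k\|\leq\sqrt{t_N/N}\Bigr\}.
$$
Under ${\sf Q}_{\ff,t_N}$ the mean of $\widetilde P_k$ is $\overline Q_k$. By the Hoeffding inequality the complement of $B_N$ has ${\sf Q}_{\ff,t_N}$-probability at most $Ce^{-ct_N}$. By Lemma \ref{L2} its intersection with $\{Z_N(\ff)>t_N\}$ has ${\sf P}$-probability $o(\tail(t_N))$. So $\pi(\ff)\to1$ if $\hf=\ff$ on $B_N$ for all large $N$, and $\pi(\ff)\to0$ if $\hf\neq\ff$ on $B_N$ for all large $N$.

On $B_N$ all $\widehat f_k$ are optimal for large $N$, because $\varepsilon_N\to0$. At a tie, \eqref{lip} and \eqref{drift} give, uniformly on $B_N$,
$$
\frac{\sqrt N}{t_N}\bigl(d_{\widetilde P_k}(x)-\varepsilon_N\bigr)\to H_k(x)-\lambda .
$$
If $\lambda=\infty$, then eventually $\hf=(f^*,\ldots,f^*)$ on $B_N$, and the claim follows.

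If $\lambda<\infty$, Lemma \ref{L4}(iii) shows that $\pi(\ff)\to0$ unless $\ff=(f,\ldots,f)$ with $f\in\mathcal{O}$. For such a profile, $H_k(x)<0\leq\lambda$ at the ties where $f(x)=-1$. Ties with $f(x)=1$ exist exactly when $f\neq f^*$, and at them $H_k(x)=\lambda(f)$. Hence $\pi(\ff)\to1$ if $f=f^*$ or $\lambda(f)>\lambda$, and $\pi(\ff)\to0$ otherwise. $\square$

\vskip0.2cm
Thus the tail ratio climbs to $D$ by integer steps, located at $t\sim\sqrt N\varepsilon_N/\lambda(f)$. In Case II with $X$ and $Y$ independent, $f^*$ is trivial, the ratio starts from $0$, and
$$
\lambda(f)=\bigl(p_1p_{-1}\,P(f(X)=-1)/P(f(X)=1)\bigr)^{1/2}.
$$
In all other situations the ratio starts from $1$.

\begin{corollary}
Let $t_N\to\infty$ and $t_N=o(N^{1/6})$, and let $a_N>0$. An algorithm of accuracy $a_N$ such that
$$
\limsup_{N\to\infty}{\sf P}(T_N>t_N)/\tail(t_N)\leq1
$$
exists if and only if $t_N=O(\sqrt Na_N)$.
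\end{corollary}

{\bf Proof.} If $t_N/(\sqrt Na_N)\to\infty$ along a subsequence, then $\beta_N(c_0t_N/\sqrt N)\to0$ along it. By Theorem \ref{Th2}(a) the upper limit is at least $D\geq2$. Conversely, take the regularized algorithm with $\varepsilon_N=\lambda t_N/\sqrt N$, where $\lambda$ exceeds all $\lambda(f)$, and apply \eqref{regacc} and Theorem \ref{Th3}. $\square$

\vskip0.2cm
{\bf Remark 4.} Theorem \ref{Th2}(a),(b), Theorem \ref{Th3} and Corollary 2 remain true with the centering of \cite{B}, that is, for $\sqrt N(Err(f^*)-\widehat{E}rr_K)/\widehat\sigma_N$ in place of $T_N$. By \eqref{center} this statistic never exceeds $T_N$, and it equals $T_N$ when all $\widehat f_k$ are optimal. Our lower bounds used only profiles of optimal functions.

\vskip0.2cm
Finally, suppose that one screens $M_N\to\infty$ collections of factors, with $\log M_N=o(N^{1/3})$, and uses normal critical values with the Bonferroni correction. Then $t_N\sim\sqrt{2\log M_N}$. Consider a fixed collection which has a tie. By Corollary 2, the best accuracy at which its test can asymptotically keep its nominal level is of exact order $\sqrt{(\log M_N)/N}$, and a regularized threshold attains it.

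\end{document}
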